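# Multi-Agent Reinforcement Learning with Arbitrary Reward Delays at an Additive Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study general-sum Markov games in which every agent receives its rewards after delays of its own. We give a decentralized algorithm that needs neither communication nor knowledge of the delays, which an adaptive adversary may choose. After $K$ episodes it outputs a coarse correlated equilibrium (CCE) with gap
$$\tilde O\Big(\sqrt{\tfrac{H^5SA}{K}}+\min\Big\{\tfrac{\sqrt{H^3S\mathcal D_K}}{K},\ \tfrac{H^2S\sqrt M\,d_{max}}{K}\Big\}\Big).$$
Here $H$ is the horizon, $S$ the number of states, $A$ the largest number of actions, $M$ the number of agents, $\mathcal D_K$ the total delay and $d_{max}$ the largest delay. Bounded delays therefore affect only a term of order $1/K$, whereas the previous bound for this model has a delay term of order $\sqrt{d_{max}/K}$. The same algorithm handles infinite delays, at a cost of $\tilde O(1/K)$ per lost reward.

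**Keywords:** Reward Delays, Markov Games, Coarse Correlated Equilibrium

## 1 Introduction

Multi-agent reinforcement learning (MARL) models robot teams, traffic systems and competing recommenders. For tabular general-sum Markov games, V-learning finds a CCE with gap $\tilde O(\sqrt{H^5SA/K})$ without communication during training (Jin et al., 2021; Song et al., 2022; Mao et al., 2022). It needs each reward immediately. In applications a reward may be late or lost, and the rewards of one joint action may reach different agents at different times.

Zhang, Zhang, Gu and Li (2023) gave the first guarantee for such heterogeneous delays. Given a known bound $d_{max}$, their main theorem bounds the gap by $\tilde O(H^3\sqrt{SA/K}+H^3\sqrt{S\mathcal T_K}/K)$, where $\mathcal T_K\le Kd_{max}$ measures the total delay. In the worst case the delay multiplies the $1/\epsilon^2$ term of the sample complexity. Yang et al. (2023) later stated the bound $\tilde O(\sqrt{H^5SA/K}+H^2SM\,\mathbb E[d]/K)$, in which the delay is of lower order. That bound is for i.i.d. sub-exponential delays common to all agents, and it grows linearly with $M$. Recent fast rates under arbitrary delays (Esposito et al., 2026) concern stateless games of zero-sum type with exact gradients, and use communication when the delays differ between players.

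**Our Contributions.** We propose Damped V-learning and bound its gap for every pattern of delays (Theorem 1). For bounded delays, the numbers of episodes that suffice for an $\epsilon$-CCE compare as follows, up to logarithms.

| | Delays | Episodes |
|---|---|---|
| Zhang et al. (2023) | heterogeneous, known bound $d$ | $\frac{H^6SA}{\epsilon^2}+\frac{H^6Sd}{\epsilon^2}$ |
| Yang et al. (2023) | common, i.i.d., mean $d$ | $\frac{H^5SA}{\epsilon^2}+\frac{H^2SMd}{\epsilon}$ |
| Corollary 2 | heterogeneous, adaptive, unknown bound $d$ | $\frac{H^5SA}{\epsilon^2}+\min\big\{\frac{H^3Sd}{\epsilon^2},\frac{H^2S\sqrt M d}{\epsilon}\big\}$ |

The first entry of the minimum improves the delay term of Zhang et al. by $H^3$, for any number of agents. The second makes the delay a lower-order cost without stochastic assumptions, and replaces the factor $M$ of Yang et al. by $\sqrt M$. The bound on each agent's incentive to deviate involves only that agent's delays. For infinite delays (Theorem 3) we remove the bounded-backlog assumption of Zhang et al., whose relaxation they left open.

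The main tool is a no-regret rule whose iterates have polylogarithmic 2-variation in Hellinger distance on *every* input. Each agent thus faces slowly varying opponents, however their feedback is delayed. Related work and the sources of the techniques we use are in Appendix A. Complete proofs are in Appendix C.

## 2 Problem Setup & Preliminary

### 2.1 Markov Games with Reward Delays

There are $M$ agents, $S$ states and $H$ steps. Agent $m$ has an action set $\mathcal A_m$ of size at most $A$, where $A\ge2$. Each episode $k\in[K]$ starts at $s_1$. At step $h$ the agents see the state $s_h^k$ and choose a joint action $\boldsymbol a$. Rewards in $[0,1]$ and the next state are then drawn from a fixed law depending on $(h,s_h^k,\boldsymbol a)$. The mean rewards are $r_{m,h}(s_h^k,\boldsymbol a)$, and the next state has law $\mathbb P_h(\cdot|s^k_h,\boldsymbol a)$. An agent observes only the states, its own actions and its own delayed rewards.

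**Reward delays:** After each episode, an adversary that sees the whole past decides which pending rewards to deliver. Agent $m$ receives its reward for step $h$ of episode $k$, labelled with $(k,h)$, at the end of episode $k+d^k_{m,h}$, where $d^k_{m,h}\in\{0,1,\dots,\infty\}$. The model of Zhang et al. (2023) is the case of deterministic rewards and delays fixed in advance.

**Visit delays:** We measure a delay by the number of later visits to the same state that it spans:
$$\tau^k_{m,h}:=\big|\{k':\ k<k'\le\min(K,k+d^k_{m,h}),\ s_h^{k'}=s_h^k\}\big|\le d^k_{m,h}.$$
The total delay is $\mathcal D_K:=\max_{m,h}\sum_k\tau^k_{m,h}$.

**Delay index:** Let $N_{m,h}(D):=|\{k\in[K]:\tau^k_{m,h}\ge D\}|$. Our general bound uses
$$\Gamma_{m,h}:=\max_{D\in[K]}\ \min\Big\{N_{m,h}(D),\ \sqrt{HS\,D\,N_{m,h}(D)},\ HS\sqrt M\,D\Big\}.\tag{1}$$

### 2.2 Learning Objective - Coarse Correlated Equilibrium

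A joint policy $\pi$ may depend on the history of the episode and on randomness shared by the agents. Let $V^\pi_{m,1}(s_1)$ be the expected total reward of agent $m$. Let $V^{\dagger,\pi_{-m}}_{m,1}(s_1)$ be the most it can obtain with a policy that does not see the shared randomness, while the others follow $\pi$.

**Definition 1.** Set $\text{CCE-gap}(\pi):=\max_m(V^{\dagger,\pi_{-m}}_{m,1}-V^\pi_{m,1})(s_1)$. The policy $\pi$ is an $\epsilon$-CCE if its gap is at most $\epsilon$.

Throughout, $\delta\in(0,1)$, $\iota:=\log(3MHSAK^4/\delta)$, and $\lesssim$ hides absolute constants. The norm $\|\cdot\|$ is Euclidean, and functions of vectors act coordinatewise. The Hellinger distance is $\rho(x,y):=\|\sqrt x-\sqrt y\|$. The *2-variation* of a finite sequence of vectors is the seminorm
$$\|y\|_{\rm var}:=\max_{t_0\le t_1\le\cdots\le t_u}\Big(\sum_{l=1}^u\|y_{t_l}-y_{t_{l-1}}\|^2\Big)^{1/2}.$$

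## 3 Damped V-Learning

As in Mao et al. (2022), the visits to each pair $(h,s)$ are divided into *stages* of lengths $n_1=H$ and $n_{j+1}=\lfloor(1+1/H)n_j\rfloor$. The stages depend only on the states, so all agents agree on them. A stage of length $n$ uses the parameters
$$\gamma=1/\sqrt{nA},\qquad \eta=\gamma/H,\qquad L=\lceil\log_4(2n)\rceil,\qquad \Phi_0=(L+1)\log A.$$

### 3.1 The Training Algorithm

In every stage each agent runs a fresh copy of the following subroutine. It keeps a weight vector $w^0$, which determines play, and $L$ *anchors* $w^1,\dots,w^L$. We write $\bar w=w/\|w\|_1$.

> **Algorithm 1: Damped Weights**
>
> **Init:** $w^0,\dots,w^L\leftarrow\mathbf 1\in\mathbb R^{\mathcal A_m}$, $\kappa\leftarrow0$, $\eta'\leftarrow\eta$, $Z\leftarrow\mathbf 0$.
>
> **FEED**$(a,z)$:
> 1. Set $w^0(a)\leftarrow w^0(a)e^{-\eta'z}$ and $Z(a)\leftarrow Z(a)+z$.
> 2. While some $j\in[L]$ has $\rho(\bar w^0,\bar w^j)>2^{-j}$, take the least such $j$ and do:
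>    - *Merge.* Replace both $w^0$ and $w^j$ by $\sqrt{w^0w^j}$, and add $4^{-j}$ to $\kappa$.
>    - *Reset.* If $\kappa\ge3\Phi_0$, set $w^0,\dots,w^L\leftarrow\mathbf 1$, $\kappa\leftarrow0$ and $\eta'\leftarrow\eta'/2$.

The loop terminates, because each merge adds at least $4^{-L}$ to $\kappa$ and a reset makes all the vectors equal.

Number the visits of the current stage $1,\dots,n$. The reward of visit $i$ is held back for at least $\ell_i$ further visits, even if it arrives sooner. Let $\nu_i(D)$ be the number of visits $j\le i-D$ of the stage whose reward was still missing at visit $j+D$. The *lag* is
$$\ell_i:=\max\{2D:\ D\in\{1,2,4,\dots\},\ \nu_i(D)\ge MD\},\qquad\max\emptyset:=0.\tag{2}$$
It is known at visit $i$ and is nondecreasing in $i$.

> **Algorithm 2: Damped V-Learning, Training for Agent $m$**
>
> **Init:** $\overline V_h(s)\leftarrow H-h+1$ for all $s$ and $h\in[H+1]$.
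>
> For $k=1,\dots,K$ and $h=1,\dots,H$, let $s=s_h^k$. Suppose this is visit $i$ of a stage of $(h,s)$ of length $n$.
> 1. *Preparation.* Go through the visits $j$ of this stage with $j+\ell_j<i$ whose reward $R_j$ has arrived and has not been fed. For each, set $c_j=1-R_j$ and call FEED$\big(a_j,\frac{c_j}{x_j(a_j)+\gamma}\big)$. Compute $\ell_i$ by (2).
> 2. *Sampling.* Set $x_i=\bar w^0$ and store it as $\hat\pi^k_{m,h}$. Play $a_i\sim x_i$ with private randomness, and observe $s^k_{h+1}$.
> 3. *Learning.* Set $v_i=H-h-\overline V_{h+1}(s^k_{h+1})$ and call FEED$\big(a_i,\frac{v_i}{x_i(a_i)+\gamma}\big)$.
> 4. If $i=n$, set $\overline V_h(s)$ to $H-h+1-\frac1n\big(\min_aZ(a)-H\iota/\gamma\big)$, clipped to $[0,H-h+1]$. Open the next stage, and ignore all unfed rewards of the completed one.

**Discussions - The role of damping.** A merge preserves the product of the weight vectors and lowers the usual exponential-weights potential. Movement of the policy thus earns negative regret, and enough of it pays for a restart with half the step size. This limits the movement at every scale, so an agent need not know the time scale of anyone else's delays.

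The loss has two parts. The part $v_i$ has range $H$ and is fed at once. Only $c_i$, which has range $1$, is delayed. The lag makes frequent delays equal in length, which allows their effects to cancel.

### 3.2 Execution of the Output Policy

> **Algorithm 3: Output Policy $\pi$**
>
> Draw $k$ uniformly from $[K]$. For $h=1,\dots,H$, observe $s_h$ and do:
> - If no stage of $(h,s_h)$ was completed before episode $k$, every agent plays uniformly.
> - Otherwise, replace $k$ by a uniformly random episode of the last such stage. Each agent $m$ then draws its action from $\hat\pi^k_{m,h}$.

The draws of $k$ are shared, and the draws of actions are private. The agents exchange no training data.

## 4 Performance Guarantee and Proof Sketch

**Theorem 1.** *Suppose all agents run Algorithm 2 for $K\ge1$ episodes, under arbitrary delays. With probability at least $1-\delta$, the output $\pi$ of Algorithm 3 satisfies, for every agent $m$,*
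$$\big(V^{\dagger,\pi_{-m}}_{m,1}-V^\pi_{m,1}\big)(s_1)\lesssim\iota^7\Big(\sqrt{\frac{H^5SA}K}+\frac1K\sum_{h=1}^H\Gamma_{m,h}\Big).$$

We always have $DN_{m,h}(D)\le\mathcal D_K$. Also, $N_{m,h}(D)=0$ when $D$ exceeds the largest delay $d_{max}$. Substituting these facts in (1) gives the following.

**Corollary 2.** *On the same event,*
$$\text{CCE-gap}(\pi)\lesssim\iota^7\Big(\sqrt{\frac{H^5SA}K}+\min\Big\{\frac{\sqrt{H^3S\mathcal D_K}}K,\ \frac{H^2S\sqrt M\,d_{max}}K\Big\}\Big).$$

Since $\mathcal D_K\le Kd_{max}$, this yields the last row of the table. The undelayed V-learning rate is retained whenever $d_{max}\le\max\{H^2A,\sqrt{HAK/(SM)}\}$.

Zhang et al. (2023) define $\mathcal T_K$ by adding up, over visits, the number of earlier visits to the same state that are unreceived or wait behind an unreceived one. Their sum omits at most $d_{max}+1$ final visits per state. Counting only the unreceived visits gives $\sum_k\tau^k_{m,h}$, so $\mathcal D_K\le\mathcal T_K+2Sd_{max}^2$ along any run. Their theorem requires $K\ge Sd_{max}^2$, and in that range Corollary 2 gives
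$$\tilde O\big(H^{5/2}\sqrt{SA/K}+H^{3/2}\sqrt{S\mathcal T_K}/K\big).$$
Both of their terms are therefore improved even without the second entry of the minimum. Our power of the logarithm is larger.

For i.i.d. sub-exponential delays, $d_{max}$ exceeds the mean by a logarithmic term with high probability. Corollary 2 then gives the bound of Yang et al. (2023) with $\sqrt M$ in place of $M$. Their framework delays whole trajectories, whereas we delay only rewards, as Zhang et al. do.

### 4.1 Proof Sketch of Theorem 1

**STEP 1: Bound the Movement.** The first lemma is deterministic.

**Lemma 1.** *Let $n\le K$. Give Algorithm 1 any $T\le2n$ inputs $(\alpha_t,z_t)$ with $0\le z_t\le1/\eta$, and let $p_t$ be $\bar w^0$ after $t$ calls. Then*
$$\sum_{t=1}^T\frac{p_{t-1}(\alpha_t)z_t}{1+\eta z_t}\le\min_aZ(a)+\frac{\Phi_0}\eta,\qquad\|\sqrt p\|_{\rm var}\lesssim\iota^2.$$

**STEP 2: Bound the Regret of a Stage.** Fix an agent and a completed stage of length $n$. Let $N(D)$ count the visits of the stage with visit delay at least $D$. Let $\mathcal P$ be the set of powers of two in $[1,K]$, and put
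$$G:=\max_{D\in\mathcal P}\min\{N(D),\sqrt{DN(D)},\sqrt MD\}.$$
Lemma 4 below defines an event $\mathcal E$ of probability at least $1-\delta$.

**Lemma 2.** *On $\mathcal E$, for every agent and every completed stage,*
$$\sum_{i=1}^n(c_i+v_i)-\min_aZ(a)\lesssim\iota^5\big(H\sqrt{nA}+G\big).$$

Here $c_i=1-R_i$ is defined whether or not the reward arrives. The delay enters through the change of policy between playing an action and feeding its reward. Under a constant lag $\ell$, this error is essentially a sum of $\ell$ discrete integrals of the expected loss against the agent's own policy. By Lemma 1, these two paths have 2-variation $\tilde O(\sqrt M)$ and $\tilde O(1)$. A discrete Young inequality then bounds the error by $\tilde O(\sqrt M\ell)$ plus sampling noise. Rewards that miss the lag are rare, by (2), and are treated separately.

**STEP 3: Optimism.** Let $\overline V^k_{m,h}$ be agent $m$'s estimate at the start of episode $k$.

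**Lemma 3.** *On $\mathcal E$, $V^{\dagger,\pi_{-m}}_{m,1}(s_1)\le\frac1K\sum_k\overline V^k_{m,1}(s_1)$ for every $m$.*

**STEP 4: Bound the CCE-gap.** Lemma 2 gives a recursion over $h$ for the excess of $\overline V$ over the value of the output policy. Each step has $\tilde O(HS)$ stages, and their quantities $G$ add up to $\tilde O(\Gamma_{m,h})$.

## 5 Extension to Infinite Delays

### 5.1 Adversarial Losses

Algorithm 2 never waits for a reward, so it needs no skipping rule. Any set of rewards can be written off in the analysis.

**Theorem 3.** *On the event of Theorem 1,*
$$\text{CCE-gap}(\pi)\lesssim\iota^7\sqrt{\frac{H^5SA}K}+\frac{\iota^7H}K\max_{m,h}\min_{\mathcal L\subseteq[K]}\Big(|\mathcal L|+\min\Big\{\sqrt{HS\sum_{k\notin\mathcal L}\tau^k_{m,h}},\ HS\sqrt M\max_{k\notin\mathcal L}\tau^k_{m,h}\Big\}\Big).$$

*Proof.* Fix $m,h,\mathcal L$ and a value of $D$ in (1). If $N_{m,h}(D)\le2|\mathcal L|$, use the first entry of the minimum. Otherwise more than half of the counted episodes lie outside $\mathcal L$. Then $DN_{m,h}(D)\le2\sum_{k\notin\mathcal L}\tau^k_{m,h}$ and $D\le\max_{k\notin\mathcal L}\tau^k_{m,h}$, which bound the other two entries. Now apply Theorem 1. ∎

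Theorem 2 of Zhang et al. (2023) assumes that at most $C$ rewards per $(m,h,s)$ are pending at any time. It requires $K\ge C^6S^3$, and its delay term is multiplied by $C$. Theorem 3 has none of these restrictions. For example, each agent may lose $\sqrt{H^3SAK}$ adversarially chosen rewards at each step without changing the rate.

### 5.2 Random Losses

Independent losses can be tolerated even at a constant rate. Suppose the delays are i.i.d., independent of the game and of the agents' randomness, and at most a known $d$ with probability $\varrho>0$. Let every agent replace a reward by $0$ once it is more than $d$ episodes late. This produces a game with mean rewards $\varrho\,r_{m,h}$ and delays at most $d$. All gaps in that game are $\varrho$ times the original gaps. Hence the bound of Corollary 2 holds for the original game with $d_{max}$ replaced by $d$, $\mathcal D_K$ replaced by $Kd$, and an extra factor $1/\varrho$.

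## 6 Conclusion

Bounded reward delays cost only a lower-order term in decentralized CCE learning, even when they are heterogeneous, unknown and adaptive. The same algorithm tolerates lost rewards. We have not proved a matching lower bound, and the optimal dependence of the delay term on $H$, $M$ and $\epsilon$ is not settled here. Other questions are to reduce the logarithmic factors and to treat correlated equilibria and function approximation.

## Appendix A. Related Work

**MARL with theoretical guarantees.** The stage schedule is due to Z. Zhang et al. (2020) and was brought to V-learning by Mao et al. (2022). The output policy is a version of the certified policy of Bai et al. (2020). Steps 3 and 4 follow the arguments of these papers. Rates of order $1/K$ are known for Markov games with exact, undelayed feedback; see Yorulmaz and Başar (2025).

**Delays in games.** The closest results are those of Zhang et al. (2023) and Yang et al. (2023), discussed above. Bistritz et al. (2022) prove convergence to CCE under delayed bandit feedback in stateless games. Fujimoto et al. (2025) and Esposito et al. (2026) obtain fast rates from delayed exact gradients. The latter also regularize toward several anchors. Their anchors are past iterates selected by the arrival pattern, whereas ours are updated by distance thresholds.

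**Movement of learning dynamics.** The idea that a player with very negative regret should lower its learning rate comes from Soleymani et al. (2025). Our reset rule is a discrete form of it. Soleymani and Piliouras (2026) use Hellinger path length to obtain a $\sqrt M$ dependence. These works control consecutive increments in self-play with exact feedback. Lemma 1 controls increments over all partitions of time, for arbitrary inputs.

**Delays in bandits.** Bounds that minimize over a set of discarded rounds, as Theorem 3 does, appear in Thune et al. (2019) and Zimmert and Seldin (2020).

**Tools.** The loss estimator and inequality (E2) are from Neu (2015). Inequality (E3) uses the method of mixtures (de la Peña et al., 2004). Lemma 7 is a discrete endpoint case of the inequality of Young (1936). We prove the forms we need.

## Appendix B. Notations

Fix an agent $m$ and a stage of $(h,s)$ of length $n\le K$. Visit $i$ occurs in episode $k_i$. It has visit delay $\tau_i$, reward $R_i$ and next state $s_i'$. Agent $m$ plays from $x_i$, and each other agent $m'$ plays from $x_{m',i}$. All these distributions have full support.

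Let $\mathbb E_i$ denote expectation given everything that precedes the action draws of visit $i$. Under this conditioning the agents' actions are independent. Define
$$g_i(a)=\mathbb E_i[c_i\mid a_i=a]\in[0,1],\qquad \bar l_i(a)=\mathbb E_i[c_i+v_i\mid a_i=a],$$
$$\psi_i(a)=\frac{c_i\mathbb I\{a_i=a\}}{\sqrt{x_i(a)+2\gamma}},\qquad\mu_i(a)=\mathbb E_i\psi_i(a)=\frac{g_i(a)x_i(a)}{\sqrt{x_i(a)+2\gamma}},\qquad\xi_i=\psi_i-\mu_i.$$
Note that $c_i,v_i\ge0$, $c_i+v_i\le H$, $0\le\mu_i(a)\le\sqrt{x_i(a)}$ and $\mathbb E_i\psi_i(a)^2\le1$.

A completed stage makes $T\le2n$ calls to FEED, each with $0\le z\le H/\gamma=1/\eta$. So Lemma 1 applies to it. Put $q_t=\sqrt{p_t+2\gamma}$. The map $u\mapsto\sqrt{u^2+2\gamma}$ is 1-Lipschitz, and hence
$$\|q\|_{\rm var}\lesssim\iota^2.\tag{3}$$

Let $o(i)$ be the number of calls made before $a_i$ is drawn. Then $x_i=p_{o(i)}$, and $o$ is strictly increasing. The reward of visit $j$ is fed if and only if $j^*:=j+\max(\tau_j,\ell_j)<n$. In that case let $f(j)$ be the number of calls made before it is fed, so that
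$$o(j^*)\le f(j)\le o(j^*+1).\tag{4}$$
Define the *drift* $Y_j(t):=\langle q_{o(j)}-q_t,\psi_j\rangle$.

Finally, $W^k_h(s)$ is agent $m$'s expected reward from step $h$ onward when Algorithm 3 enters that step in state $s$ with index $k$. We set $W^k_{H+1}=0$. The function $W_h^k$ is determined by the training episodes before $k$, and $V^\pi_{m,1}(s_1)=\frac1K\sum_kW_1^k(s_1)$.

## Appendix C. Performance Guarantee for Damped V-Learning

The next lemma contains all the probabilistic estimates. The remaining arguments hold path by path, which is why the delays may be adaptive.

**Lemma 4.** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which the following hold for every agent and every completed stage.*

**(E1)** $\sum_i\frac1{x_i(a_i)+2\gamma}\le2nA+\frac\iota{2\gamma}$.

**(E2)** *For every $a$,* $\ Z(a)\le\sum_i\bar l_i(a)+H\iota/\gamma$.

**(E3)** *For every $a$, every interval $I\subseteq[n]$ and every $u\in[|I|]$,*
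$$\Big(\sum_{i\in I}\xi_i(a)\,\mathbb I\{x_i(a)\le u/|I|\}\Big)^2\lesssim\iota\sum_{i\in I}\big(\psi_i(a)^2+1\big).$$

**(E4)** $\sum_i\big(R_i+W^{k_i}_{h+1}(s_i')\big)\le\sum_i\mathbb E_i\big[R_i+W^{k_i}_{h+1}(s_i')\big]+H\sqrt{n\iota}$.

*Proof.* Only the first $K$ stages of a pair $(h,s)$ can be completed, and only those with $n\le K$. So there are at most $MHSK\cdot3AK^3$ inequalities. It suffices to show that each fails with probability at most $e^{-\iota}$. If training ends during a stage, we stop the supermartingales below at that point.

(E1) The variable $y=2\gamma/(x_i(a_i)+2\gamma)$ lies in $[0,1]$, and $\mathbb E_iy\le2\gamma A$. Thus $\mathbb E_ie^y\le1+2\mathbb E_iy\le e^{4\gamma A}$. Apply Markov's inequality to the product over $i$.

(E2) Write $l=(c_i+v_i)/H\in[0,1]$ and $x=x_i(a)$. Since $e^y\le1/(1-y)$ for $y<1$, we have $\exp(\gamma l/(x+\gamma))\le1+\gamma l/x$. Therefore
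$$\mathbb E_i\exp\Big(\frac{\gamma l\,\mathbb I\{a_i=a\}}{x+\gamma}\Big)\le1+\frac{\gamma\bar l_i(a)}H\le e^{\gamma\bar l_i(a)/H}.$$
Markov's inequality gives the stated bound for $\sum_i(c_i+v_i)\mathbb I\{a_i=a\}/(x_i(a)+\gamma)$. This sum is at least $Z(a)$, because unfed terms are nonnegative.

(E3) Let $\zeta_i$ be the summand on the left. Then $\mathbb E_i\zeta_i=0$, $\mathbb E_i\zeta_i^2\le1$ and $\zeta_i^2\le\psi_i(a)^2+1$. For all real $y$ we have $e^{y-y^2/2}\le1+y+y^2/2$, since the derivative of $\log(1+y+y^2/2)-y+y^2/2$ has the sign of $y$. Put $\Sigma=\sum_I\zeta_i$ and $Q=\sum_I(\zeta_i^2+1)$. It follows that $\mathbb E\exp(\theta\Sigma-\theta^2Q/2)\le1$ for every real $\theta$. Integrating over a standard Gaussian $\theta$ gives
$$\mathbb E\Big[(1+Q)^{-1/2}\exp\Big(\frac{\Sigma^2}{2(1+Q)}\Big)\Big]\le1.$$
So $\Sigma^2\le(1+Q)(2\iota+\log(1+Q))$ with probability at least $1-e^{-\iota}$. Finally, $1+Q\le3\sum_I(\psi_i(a)^2+1)\le3n(1+\sqrt{nA})$, so $\log(1+Q)\lesssim\iota$.

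(E4) This is the Azuma–Hoeffding inequality for variables in $[0,H]$. ∎

### C.1 Step One: Proof of Lemma 1

The resets divide the calls into epochs $e=0,\dots,E$, with step sizes $\eta_e=2^{-e}\eta$. Put $\lambda_t=p_{t-1}(\alpha_t)z_t/(1+\eta z_t)\ge0$. Let $\Lambda_e$ and $Z_e(a)$ be the contributions of epoch $e$ to $\sum_t\lambda_t$ and to $Z(a)$. Let $\kappa_e$ be the final value of $\kappa$ in that epoch, before any reset.

**Regret.** The potential $\Phi=\sum_{j=0}^L\log\|w^j\|_1$ starts each epoch at a value at most $\Phi_0$. Since $1-e^{-y}\ge y/(1+y)$ for $y\ge0$, line 1 of FEED changes it by
$$\log\big(1-p_{t-1}(\alpha_t)(1-e^{-\eta_ez_t})\big)\le-\eta_e\lambda_t.$$
A merge with anchor $j$ changes it by
$$2\log\sum_a\sqrt{\bar w^0(a)\bar w^j(a)}=2\log\big(1-\rho(\bar w^0,\bar w^j)^2/2\big)\le-4^{-j}.$$
Merges preserve $\prod_jw^j(a)$. At the end of the epoch, before any reset, we thus have $\Phi\ge\sum_j\log w^j(a)=-\eta_eZ_e(a)$. Hence, for every $a$,
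$$\Lambda_e-Z_e(a)\le(\Phi_0-\kappa_e)/\eta_e.\tag{5}$$
For $e<E$ the right side is at most $-2\Phi_0/\eta_e=-\Phi_0/\eta_{e+1}$. For $e=E$ it is at most $\Phi_0/\eta_E$. The sum over epochs is therefore at most $\Phi_0/\eta$ if $E=0$, and at most $0$ otherwise. This proves the first claim.

**Movement.** For $e<E$, inequality (5) gives $2\Phi_0/\eta_e\le Z_e(a)\le2n/\eta$. As $\Phi_0\ge1$, we get $2^e\le n$, so $e\le2L-1$. There are thus at most $3L$ epochs. In one epoch, anchor $j$ changes at most $3\Phi_04^j+2\le4\Phi_04^j$ times, counting the reset. In total it changes at most $12L\Phi_04^j$ times.

Initially and after every call, $\rho(p_t,\bar w^j)\le2^{-j}$ for all $j\in[L]$. So if $\rho(p_t,p_{t'})>2^{1-j}$, then anchor $j$ changed between times $t$ and $t'$. In any partition of time, at most $12L\Phi_04^j$ increments can therefore have size in $(2^{1-j},2^{2-j}]$. Their squares sum to at most $192L\Phi_0$.

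Since $\rho\le\sqrt2$, these ranges for $j\in[L]$ cover all increments larger than $2^{1-L}$. The other increments contribute at most $2n\cdot4^{1-L}\le4$. Thus $\|\sqrt p\|_{\rm var}^2\le192L^2\Phi_0+4\lesssim\iota^4$. ∎

### C.2 Step Two: Proof of Lemma 2

We use two bounds on the drift, proved in Section C.2.1. On $\mathcal E$ they hold simultaneously for all the sets and times described.

**Lemma 5 (Arbitrary sets).** *Let $B\subseteq[n]$, let $D\ge1$ be an integer, and let $o(j)\le t_j\le o(\min(j+D,n))$ for $j\in B$. Then*
$$\Big|\sum_{j\in B}Y_j(t_j)\Big|\lesssim\iota^3\sqrt{D|B|}+\iota^4\sqrt{nA}.$$

**Lemma 6 (Constant lag).** *Let $\ell\ge0$ be an integer, let $I\subseteq[n-\ell-1]$ be an interval, and let $o(j+\ell)\le t_j\le o(j+\ell+1)$ for $j\in I$. Then*
$$\Big|\sum_{j\in I}Y_j(t_j)\Big|\lesssim\iota^5\sqrt M\,\ell+\iota^4\sqrt{nA}.$$

**The lag is small.** If $\ell_n=2D>0$, then $D\in\mathcal P$ and $N(D)\ge\nu_n(D)\ge MD$. This gives $G\ge\sqrt MD$. In all cases,
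$$\sqrt M\,\ell_n\le2G.\tag{6}$$

**Few rewards miss the lag.** Call visit $j$ *late* if $\tau_j>\ell_j$. The late visits are partitioned into the classes
$$B_D=\{j\text{ late}:D\le\tau_j<2D\},\qquad D\in\mathcal P.$$
Let $i$ be the last element of a nonempty class $B_D$. Then $\ell_i<2D$, so $\nu_i(D)<MD$. Every element $j\le i-D$ of $B_D$ is counted by $\nu_i(D)$, and at most $D$ elements remain. Thus $|B_D|\le\min\{N(D),2MD\}$, and
$$\min\{|B_D|,\sqrt{D|B_D|}\}\le\sqrt2\,G.\tag{7}$$

**Few rewards are never fed.** By (6), at most $\ell_n+1\le2G+1$ visits have $j+\ell_j\ge n$. Let $u$ be the number of visits with $j+\tau_j\ge n$. If $u\ge2$, choose $D\in\mathcal P\cap(u/4,u/2]$. At most $D$ of these visits have $n-j<D$, so $N(D)\ge u-D\ge D$. Then $G\ge D>u/4$. Hence $u\le4G+1$ in all cases.

Let $X$ consist of the unfed visits together with all classes $B_D$ of size at most $D$. By (7) and the last paragraph,
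$$|X|\lesssim\iota(G+1).\tag{8}$$

**Reduction to the drift.** Write $x=x_j(a_j)$. Since $\eta v_j\le\gamma$, the call that feeds $v_j$ has $\lambda=xv_j/(x+\gamma+\eta v_j)\ge xv_j/(x+2\gamma)$. So
$$v_j-\lambda\le\frac{2\gamma v_j}{x+2\gamma}.$$
For $j\notin X$, the call that feeds $c_j$ similarly has $\lambda\ge c_jp_{f(j)}(a_j)/(x+2\gamma)$. Put $y=q_{f(j)}(a_j)/q_{o(j)}(a_j)$. Using $1-y^2\le2(1-y)$,
$$c_j-\lambda\le\frac{2\gamma c_j}{x+2\gamma}+c_j(1-y^2)\le\frac{2\gamma c_j}{x+2\gamma}+2Y_j(f(j)).$$
For $j\in X$ we use only $c_j\le1$ and the nonnegativity of all $\lambda_t$. Summing, and applying Lemma 1 and (E1), gives
$$\sum_j(c_j+v_j)-\min_aZ(a)\le\frac{\Phi_0}\eta+H(4\gamma nA+\iota)+|X|+2\sum_{j\notin X}Y_j(f(j)).\tag{9}$$
The first two terms on the right are $\lesssim\iota^2H\sqrt{nA}$.

**Bounding the drift.** The set $J=\{j:j+\ell_j<n\}$ is an initial interval that contains every fed visit. For $j\in J$, set $f_0(j)=o(j+\ell_j+1)$ if $j$ is late, and $f_0(j)=f(j)$ otherwise. By (4), $o(j+\ell_j)\le f_0(j)\le o(j+\ell_j+1)$ in both cases. We have the identity
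$$\sum_{j\notin X}Y_j(f(j))=\underbrace{\sum_{j\in J}Y_j(f_0(j))}_{\Sigma_1}-\underbrace{\sum_{j\in J\cap X}Y_j(f_0(j))}_{\Sigma_2}+\underbrace{\sum_{D:|B_D|>D}\ \sum_{j\in B_D\setminus X}\big(Y_j(f(j))-Y_j(f_0(j))\big)}_{\Sigma_3}.$$

For $\Sigma_1$, split $J$ into its $O(\iota)$ maximal intervals of constant lag. The nonzero lags are distinct powers of two, so they sum to at most $2\ell_n$. Lemma 6 and (6) give $|\Sigma_1|\lesssim\iota^5(G+\sqrt{nA})$.

For $\Sigma_2$, apply Lemma 5 with $D=\ell_n+1$. By (6) and (8), $|\Sigma_2|\lesssim\iota^4(G+\sqrt{nA})$.

For $\Sigma_3$, note that for $j\in B_D\setminus X$ both $f(j)$ and $f_0(j)$ lie between $o(j)$ and $o(\min(j+2D,n))$. When $|B_D|>D$, inequality (7) gives $\sqrt{D|B_D|}\le\sqrt2G$. Applying Lemma 5 twice to each of the $O(\iota)$ classes gives $|\Sigma_3|\lesssim\iota^5(G+\sqrt{nA})$.

Substituting these bounds and (8) in (9) proves Lemma 2. ∎

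#### C.2.1 Supporting Details

**Lemma 7.** *For vectors $y_0,\dots,y_T$ and $z_0,\dots,z_T$,*
$$\Big|\sum_{t=0}^{T-1}\langle y_{t+1}-y_t,z_t\rangle\Big|\le\|y\|_{\rm var}\big(\|z_0\|+\lceil\log_2T\rceil\,\|z\|_{\rm var}\big).$$

*Proof.* By repeating the last terms, assume that $T$ is a power of two. For $b=1,2,4,\dots,T$, let $F_b=\sum_{u=0}^{T/b-1}\langle y_{(u+1)b}-y_{ub},z_{ub}\rangle$. The sum to be bounded is $F_1$, and $|F_T|\le\|y\|_{\rm var}\|z_0\|$. Moreover,
$$F_b-F_{2b}=\sum_{u=0}^{T/(2b)-1}\big\langle y_{(2u+2)b}-y_{(2u+1)b},\ z_{(2u+1)b}-z_{2ub}\big\rangle.$$
By Cauchy–Schwarz this has absolute value at most $\|y\|_{\rm var}\|z\|_{\rm var}$. Sum over $b<T$. ∎

We use Lemma 7 in the following form. Given vectors $\phi_j$ and times $o(j)\le t_j\le o(n)$ for $j\in B$, put $O_t=\sum_{j\in B:\,o(j)\le t<t_j}\phi_j$. Since $O_T=0$, we have $\|O_0\|\le\|O\|_{\rm var}$. Exchanging the order of summation and using (3),
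$$\Big|\sum_{j\in B}\langle q_{o(j)}-q_{t_j},\phi_j\rangle\Big|=\Big|\sum_{t=0}^{T-1}\langle q_{t+1}-q_t,O_t\rangle\Big|\lesssim\iota^3\|O\|_{\rm var}.\tag{10}$$

**Lemma 8.** *Let $\sigma(I)=\sum_{i\in I}(\|\psi_i\|^2+A)$. On $\mathcal E$ we have $\sigma([n])\lesssim\iota nA$. Moreover, for every interval $I\subseteq[n]$ and every $B\subseteq I$,*
$$\Big\|\sum_{i\in I}\xi_i\Big\|^2\lesssim\iota\,\sigma(I),\qquad\Big\|\sum_{i\in B}\psi_i\Big\|^2\lesssim|B||I|+\iota\,\sigma(I).$$

*Proof.* The bound on $\sigma([n])$ follows from (E1) and $1/\gamma\le nA$. The bound on $\sum_I\xi_i$ is (E3) with $u=|I|$, summed over $a$.

For the last bound, fix $a$ and let $u_a=|\{i\in B:a_i=a\}|$. If $u_a=0$, coordinate $a$ vanishes. Otherwise put $\theta=u_a/|I|$. The visits of $B$ with $x_i(a)>\theta$ contribute at most $u_a/\sqrt\theta$. For the other visits, enlarge the sum from $B$ to $I$ and use $\mu_i(a)\le\sqrt\theta$. This gives
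$$0\le\sum_{i\in B}\psi_i(a)\le2\sqrt{u_a|I|}+\sum_{i\in I}\xi_i(a)\,\mathbb I\{x_i(a)\le\theta\}.$$
Square, apply (E3), and sum over $a$, using $\sum_au_a=|B|$. ∎

*Proof of Lemma 5.* Use (10) with $\phi_j=\psi_j$. Split $[n]$ into consecutive blocks $I_b$ of length $D$, the last possibly shorter. Let $O^b$ be the part of $O$ that comes from $B\cap I_b$.

If $o(i)\le t<o(i+1)$, only visits $j\in(i-D,i]$ contribute to $O_t$. If $t\ge o(n)$, none do. So at most two blocks contribute at any time, and at most four contribute to any increment of $O$. Hence $\|O\|^2_{\rm var}\le4\sum_b\|O^b\|^2_{\rm var}$.

Each $O^b$ is the difference of two sequences, namely the sums of $\psi_j$ over $j\in B\cap I_b$ with $o(j)\le t$ and with $t_j\le t$. Both are coordinatewise nondecreasing and lie between $0$ and $\Psi_b=\sum_{j\in B\cap I_b}\psi_j$. The increments of such a sequence have nonnegative inner products, so its 2-variation is at most $\|\Psi_b\|$. By Lemma 8,
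$$\|O\|^2_{\rm var}\le16\sum_b\|\Psi_b\|^2\lesssim D|B|+\iota^2nA.$$
Substituting in (10) proves the lemma. ∎

**Lemma 9.** *In every completed stage, $\|\mu_i\|\le1$ for all $i$, and $\|\mu\|_{\rm var}\lesssim\sqrt M\iota^2$.*

*Proof.* The Hellinger affinity $1-\rho^2/2$ is multiplicative over product distributions, so $\rho^2$ is subadditive over them. The total variation distance is at most $\rho$. The value $g_i(a)$ is the mean of a fixed $[0,1]$-valued function under $\bigotimes_{m'\ne m}x_{m',i}$. Therefore
$$\|g_i-g_j\|_\infty^2\le\sum_{m'\ne m}\rho(x_{m',i},x_{m',j})^2.$$
Next, $\mu_i(a)=g_i(a)\varphi(\sqrt{x_i(a)})$, where $\varphi(u)=u^2/\sqrt{u^2+2\gamma}$. For $u\ge0$ we have $0\le\varphi(u)\le u$ and $0\le\varphi'(u)\le2$. It follows that $\|\mu_i\|\le1$ and
$$\|\mu_i-\mu_j\|\le2\rho(x_i,x_j)+\|g_i-g_j\|_\infty.$$
All agents share the stage, and each agent's policies form a subsequence of its own sequence $p$. Square the last inequality, sum over a partition, and apply Lemma 1 to each agent. This gives $\|\mu\|^2_{\rm var}\lesssim M\iota^4$. ∎

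*Proof of Lemma 6.* Write $\psi_j=\xi_j+\mu_j$.

For the noise, use (10) with $B=I$ and $\phi_j=\xi_j$. Let $\Xi$ be the sequence of partial sums of $\xi_j$ along $I$, starting from $0$. Since $\sigma$ is additive, Lemma 8 gives $\|\Xi\|_{\rm var}^2\lesssim\iota\sigma(I)\lesssim\iota^2nA$. Both $o(j)$ and $t_j$ are nondecreasing in $j$. So $O$ is the difference of two monotone reindexings of $\Xi$, and $\|O\|_{\rm var}\le2\|\Xi\|_{\rm var}$. The noise therefore contributes $\lesssim\iota^4\sqrt{nA}$.

For the means, put $y_i=q_{o(i)}$ and telescope:
$$\sum_{j\in I}\langle y_j-q_{t_j},\mu_j\rangle=\sum_{u=0}^{\ell-1}\sum_{j\in I}\langle y_{j+u}-y_{j+u+1},\mu_j\rangle+\sum_{j\in I}\langle y_{j+\ell}-q_{t_j},\mu_j\rangle.$$
For each $u$, Lemmas 7 and 9 and inequality (3) bound the absolute value of the inner sum by $O(\iota^5\sqrt M)$. In the last sum, the time intervals $[o(j+\ell),t_j]$ have disjoint interiors. By Cauchy–Schwarz, its absolute value is at most $\sqrt n\,\|q\|_{\rm var}\lesssim\iota^2\sqrt n$. ∎

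### C.3 Step Three: Proof of Lemma 3

Fix the training data and the agent $m$. Give this agent extra information: at each step of Algorithm 3, it is told the index $k$ held *before* that step's redraw. It then faces a Markov decision process with states $(s,k)$. Let $U^k_h(s)$ be the optimal value in this process. Every deviation allowed in Section 2.2 is available there, so
$$V^{\dagger,\pi_{-m}}_{m,1}(s_1)\le\frac1K\sum_kU_1^k(s_1).$$

We show $U_h^k\le\overline V^k_{m,h}$ for all $k$, by backward induction on $h$. Both sides vanish at $h=H+1$. If no stage of $(h,s)$ was completed before episode $k$, then $\overline V^k_{m,h}(s)=H-h+1\ge U^k_h(s)$.

Otherwise consider the last such stage. In the $i$-th term below, $\boldsymbol a_{-m}\sim\bigotimes_{m'\ne m}x_{m',i}$ and $s'\sim\mathbb P_h(\cdot|s,a,\boldsymbol a_{-m})$. The Bellman equation, the induction hypothesis and (E2) give
$$\begin{aligned}U_h^k(s)&=\max_a\frac1n\sum_{i=1}^n\mathbb E\big[r_{m,h}(s,a,\boldsymbol a_{-m})+U^{k_i}_{h+1}(s')\big]\\&\le H-h+1-\frac1n\min_a\sum_i\bar l_i(a)\\&\le H-h+1-\frac1n\Big(\min_aZ(a)-\frac{H\iota}\gamma\Big).\end{aligned}$$
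Since $U_h^k(s)\in[0,H-h+1]$, the inequality is preserved by clipping. ∎

### C.4 Step Four: Proof of Theorem 1

Work on $\mathcal E$ and fix $m$. Put
$$\Delta_h^k=\max\{0,(\overline V^k_{m,h}-W_h^k)(s_h^k)\},$$
so that $\Delta^k_{H+1}=0$.

Suppose some stage of $(h,s_h^k)$ was completed before episode $k$, and consider the last one. By definition,
$$H-h+1-c_i-v_i=R_i+\overline V^{k_i}_{m,h+1}(s_i'),\qquad nW^k_h(s_h^k)=\sum_i\mathbb E_i\big[R_i+W^{k_i}_{h+1}(s'_i)\big].$$
Let $\beta=C_0\iota^5(H\sqrt{nA}+G)$ for this stage, where $C_0$ is a large absolute constant. Lemma 2 and (E4) give
$$\overline V^k_{m,h}(s_h^k)\le\frac1n\sum_i\big(R_i+\overline V^{k_i}_{m,h+1}(s_i')\big)+\frac\beta{2n},\qquad W^k_h(s_h^k)\ge\frac1n\sum_i\big(R_i+W^{k_i}_{h+1}(s_i')\big)-\frac\beta{2n}.$$
Clipping does not affect the first inequality, because its right side is nonnegative. Subtracting,
$$\Delta_h^k\le\frac1n\Big(\sum_{i=1}^n\Delta_{h+1}^{k_i}+\beta\Big).\tag{11}$$

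A completed stage of length $n$ is used in (11) only by the visits of the following stage, and there are at most $(1+1/H)n$ of these. At most $SH$ episodes belong to a first stage at step $h$, and each of them has $\Delta_h^k\le H$. Index the completed stages at step $h$, over all states, by $b=1,\dots,P$. They consist of disjoint sets of episodes, so
$$\sum_k\Delta_h^k\le H^2S+\Big(1+\frac1H\Big)\Big(\sum_k\Delta^k_{h+1}+\sum_{b=1}^P\beta_b\Big).\tag{12}$$

The stage lengths satisfy $n_{j+1}=n_j+\lfloor n_j/H\rfloor\ge(1+\frac1{2H})n_j$, and hence $P\lesssim HS\iota$. Write $n^{(b)}$, $N_b$ and $G_b$ for the quantities of stage $b$. Then $\sum_bn^{(b)}\le K$ and $\sum_bN_b(D)\le N_{m,h}(D)$. By Cauchy–Schwarz,
$$\sum_bH\sqrt{n^{(b)}A}\le H\sqrt{PKA}\lesssim\sqrt{H^3SAK\iota},$$
$$\sum_bG_b\le\sum_{D\in\mathcal P}\min\Big\{N_{m,h}(D),\ \sqrt{PD\,N_{m,h}(D)},\ P\sqrt MD\Big\}\lesssim\iota^2\,\Gamma_{m,h}.$$

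Iterate (12) over $h$, using $(1+1/H)^H\le e$. Together with Lemma 3, this gives
$$\big(V^{\dagger,\pi_{-m}}_{m,1}-V^\pi_{m,1}\big)(s_1)\le\frac1K\sum_k\Delta_1^k\lesssim\frac{H^3S}K+\iota^7\Big(\sqrt{\frac{H^5SA}K}+\frac1K\sum_h\Gamma_{m,h}\Big).$$
If $K\ge HS$, then $H^3S/K\le\sqrt{H^5SA/K}$, and the theorem follows. If $K<HS$, then $\sqrt{H^5SA/K}\ge H$, and the theorem holds because every gap is at most $H$. ∎
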